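# A Subexponential Exact Method for Unblurred Binary Axisymmetric Tomography with Total Variation, Optimal under ETH

Claude

*Autonomous unpublished manuscript*

We consider the reconstruction of a binary axially symmetric object from one unblurred radiograph, by least squares with a total variation term of weight $\lambda$, on an $M\times 2M$ grid of unit step. We ask how the cost of a global minimizer depends on $\lambda$. With $\omega=\min\{M,\sqrt{\lambda M}\}$, we compute one for arbitrary data in $2^{O(\omega)}M^{O(1)}$ arithmetic operations. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor. The worst case cost is then $2^{\Theta(\sqrt M)}$ for each fixed $\lambda>0$, and the threshold for polynomial time lies at $\lambda$ of order $(\log M)^2/M$.

*Keywords:* Tomography, total variation, exact penalization, submodularity, complexity

## 1. Introduction

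An axially symmetric object, made of one material and some holes, is described by a binary image. Its radiograph is the Abel transform of each line of this image. Abraham, Bergounioux and Trélat [1] recover the object by minimizing a least squares term plus a multiple of the total variation. Bergounioux and Haddou [3] study the discrete problem, with an explicit projection matrix and an optional constraint on the mass. They replace the binary constraint by a concave penalty and prove that it is exact. They also point out that their computations can only be expected to reach local minima.

The experiments of [3] use the step $h=1$, the size $M=256$ and weights $\lambda$ between $0.1$ and $20$. The matrix is determined by $M$, so it is natural to ask: *what does a global minimizer cost, as a function of $M$ and $\lambda$?* We answer this question when there is no blur.

Without a projection operator, binary denoising reduces to a minimum cut [6]. This reduction does not apply here, because two pixels of the same line interact with the wrong sign. Convex formulations of binary tomography exist [11], but give no exact algorithm for arbitrary data. The complexity results of discrete tomography [2, 5] concern sums along lattice lines. The best earlier bound that we know for our problem is $2^{O(M)}$, by dynamic programming over the lines. This exponential dependence on the width is discussed, for a related problem, in [13].

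We show that the relevant quantity is
$$\omega=\min\{M,\sqrt{\lambda M}\}.$$

- For all data, a global minimizer can be computed in $2^{O(\omega)}M^{O(1)}$ operations, with or without the mass constraint (Theorem 3.1).
- The problem contains the maximum independent set problem for graphs of degree at most three with $c\,\omega$ vertices (Theorem 4.1). Under ETH, the exponent is therefore optimal along every mildly regular choice $\lambda(M)$ for which $\omega/\log M\to\infty$ (Corollary 4.2).

The exponent has a simple explanation. Far from the axis, two elementary displacements of matter at distance $D$ in one line interact with strength $M/D^2$. The total variation acts on each with strength $\lambda$. It can therefore control them separately only when $D\gtrsim\sqrt{M/\lambda}$, which leaves about $\sqrt{\lambda M}$ binary choices per line.

Several tools come from elsewhere. The sign property in Proposition 2.1 says that the columns of the matrix generate a lattice with an obtuse superbasis, and closest points in such lattices are found by minimum cuts [14]. We use the cut encodings of [9, 15], which were recently applied to repulsive energies on a line in [4]. Passing from coarse to fine scales by a proximity estimate is in the spirit of [7]. In the lower bound, unwanted interactions are cancelled by Hadamard matrices, an idea from nuclear magnetic resonance [12].

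Section 2 describes the problem and estimates the interactions. Section 3 gives the penalization and the algorithm, and Section 4 the lower bound. In Section 5 we show that a binary object observed with Gaussian noise is easier than the worst case. Our results are asymptotic, and we make no claim about practical running times or blurred operators.

## 2. The finite dimensional problem

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\log$ denotes the logarithm in base 2, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. The discrete problem

An image is an array $u=(u_{i,z})$, with radial index $1\le i\le M$ and axial index $1\le z\le 2M$, where $M\geq2$. Its lines are the vectors $u^z\in\mathbb R^M$. The projection matrix $A$ is upper triangular, with
$$a_{ij}=2\Big(\sqrt{(j+1)^2-i^2}-\sqrt{j^2-i^2}\Big),\qquad 1\le i\le j\le M .$$
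This is the formula of [3, Section 5.2], which we also use for the last column. The total variation is
$$\Phi(u)=\sum_{i,z}\sqrt{(u_{i+1,z}-u_{i,z})^2+(u_{i,z+1}-u_{i,z})^2},$$
where differences that leave the grid are zero. Given data $y^1,\dots,y^{2M}\in\mathbb R^M$ and $\lambda\ge0$, we consider
$$(\mathcal P)\qquad \min\Big\{F(u):=\frac12\sum_z\|Au^z-y^z\|^2+\lambda\Phi(u)\ \Big|\ u\in\{0,1\}^{M\times 2M}\Big\}.$$
The *mass constraint* of [3] requires $\sum u_{i,z}$ to lie in a given interval. It is imposed only when we say so, and is then assumed feasible. Note that switching one pixel changes $\Phi$ by at most $2+\sqrt2<4$.

### 2.2. A formulation with partial sums

Let $a_j$ be the $j$-th column of $A$. Set $a_0=a_{M+1}=0$ and
$$b_k=a_k-a_{k+1},\qquad w_{kl}=-(b_k,b_l)\qquad(0\le k,l\le M,\ k\ne l).$$
To $x\in\mathbb R^M$ we associate its partial sums $s_k=x_1+\dots+x_k$, with $s_0=0$. Since $\sum_k b_k=0$,
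$$Ax=\sum_k s_kb_k,\qquad \|Ax\|^2=\sum_{0\le k<l\le M}w_{kl}(s_k-s_l)^2. \tag{1}$$

**Proposition 2.1.** *There is an absolute constant $c_0>0$ such that*
$$w_{kl}\ge c_0\frac{(k+1)^2}{l(l-k)^2}\quad(0\le k<l\le M),\qquad w_{kl}\le \frac{CM}{(l-k)^2}\quad(1\le k<l<M). \tag{2}$$

Keeping only the terms $w_{k-1,k}$ in (1), we obtain in particular
$$\|Ax\|^2\ge c_0\sum_k k\,x_k^2. \tag{3}$$

**Proof.** For $l\ge1$ and $0\le y\le l$, let
$$\beta_l(y)=2\int_0^1\!\!\int_0^1\frac{y^2}{(r^2-y^2)^{3/2}}\,dt\,dt',\qquad r=l+t+t'.$$
We have $a_{il}=2\int_l^{l+1}r(r^2-i^2)^{-1/2}dr$. Hence $b_l(i)=\beta_l(i)$ for $i\le l<M$, while $b_M(i)-\beta_M(i)$ is positive and increasing in $i$. The derivative of the integrand of $\beta_l$ is $y(2r^2+y^2)(r^2-y^2)^{-5/2}$. So, for integers $1\le i\le l$ and reals $0<y<l$,
$$\beta_l(i)\asymp \frac{i^2}{l^{3/2}(l+1-i)^{3/2}},\qquad \frac{c\,y}{l^{1/2}(l+2-y)^{5/2}}\le\beta_l'(y)\le\frac{C\,l^{1/2}}{(l-y)^{5/2}}. \tag{4}$$
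The case $k=0$ follows, since $w_{0l}=a_{11}b_l(1)\ge c\,l^{-3}$.

Now let $1\le k<l$ and $\gamma_k=-\sum_ib_k(i)$. The vector $b_k$ is supported in $\{1,\dots,k+1\}$, so
$$w_{kl}=\gamma_k\,b_l(k+1)+\sum_{i=1}^k\beta_k(i)\big(b_l(k+1)-b_l(i)\big). \tag{5}$$
We claim that $0\le\gamma_k\le8$. Put
$$S(n)=\sum_{i=1}^n\sqrt{n^2-i^2}=\sum_{m=0}^{n-1}\sqrt{m(2n-m)}.$$
For $n=k+1$ we have $\gamma_k/2=S(n+1)-2S(n)+S(n-1)$, that is,
$$\frac{\gamma_k}2=\sum_{m=0}^{n-2}\Delta_m+\Big[\sqrt{(n+1)^2-4}+\sqrt{(n+1)^2-1}-2\sqrt{n^2-1}\Big].$$
Here $\Delta_m$ is the second difference at $n$ of $\nu\mapsto\sqrt{m(2\nu-m)}$. The second derivative $-m^{1/2}(2\nu-m)^{-3/2}$ lies in $[-1/n,0]$ for $\nu\ge n-1$, so the sum lies in $[-1,0]$. The first root in the bracket is at least $n$, the second is at least $1+\sqrt{n^2-1}$, and both are at most $n+1$. So the bracket lies in $[1,4]$, and the claim follows.

All terms of (5) are therefore nonnegative. Write $\delta=l-k$ and $m=k+1-i$, and keep the terms with $m\le m_0=\lceil\min(k,\delta)/2\rceil$. For these terms, every $y\in[i,k+1]$ satisfies $y\ge k/2$ and $l+2-y\le3\delta$. By (4),
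$$w_{kl}\ge c\sum_{m\le m_0}\frac{k^{1/2}}{m^{3/2}}\cdot\frac{mk}{l^{1/2}\delta^{5/2}}\ge c\,\frac{k^{3/2}m_0^{1/2}}{l^{1/2}\delta^{5/2}} .$$
The lower bound follows from $m_0\ge k\delta/(2l)$.

If $l<M$, then (4) gives $b_l(k+1)\le CM^{1/2}\delta^{-3/2}\le CM\delta^{-2}$, together with
$$\beta_k(i)\le CM^{1/2}m^{-3/2},\qquad b_l(k+1)-b_l(i)\le CM^{1/2}\min\{\delta^{-3/2},m\delta^{-5/2}\}.$$
(The derivative bound is needed only when $\delta\ge2$.) Summing over $m$ in (5) gives the upper bound. □

## 3. A penalized formulation

### 3.1. Quasi-minimizers

An *operation* is an arithmetic operation, a comparison or a square root.

**Theorem 3.1.** *For all data and all $\lambda\ge0$, a solution to $(\mathcal P)$, with or without the mass constraint, can be computed in $2^{C\omega}M^C$ operations.*

Fix a line $z$ and an integer $0\le\mu\le M$. The partial sums of the binary lines of mass $\mu$ form the set
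$$\mathcal S_\mu=\{s\in\mathbb Z^M\mid s_k-s_{k-1}\in\{0,1\}\text{ for }1\le k\le M,\ s_M=\mu\}.$$
It is closed under the componentwise maximum $\vee$ and minimum $\wedge$. Let $f(s)=\frac12\|\sum_ks_kb_k-y^z\|^2$. Borrowing a notion from the calculus of variations, we call $s\in\mathcal S_\mu$ a *$\Lambda$-quasi-minimizer* if
$$f(s)\le f(s')+\Lambda\|s-s'\|_1\qquad\text{for all }s'\in\mathcal S_\mu. \tag{6}$$

**Theorem 3.2.** *For every $\Lambda\ge0$, one can compute in $2^{C\sqrt{\Lambda M}}M^C$ operations a list of elements of $\mathcal S_\mu$ that contains all $\Lambda$-quasi-minimizers.*

**Proof of Theorem 3.1.** Let $u$ be a solution, and let $s$ be the partial sums of one of its lines. Replace this line by another of the same mass, with partial sums $s'$. This preserves feasibility and switches at most $2\|s-s'\|_1$ pixels. Hence $s$ satisfies (6) with $\Lambda=8\lambda$.

If $\lambda\le M$, apply Theorem 3.2 for every $z$ and $\mu$. Otherwise, list all $2^M$ lines. In both cases, each line of $u$ belongs to a known list of size at most $2^{C\omega}M^C$. Every term of $F$ involves at most two consecutive lines. So we conclude by dynamic programming over $z$, the state being the current line and the mass accumulated so far. □

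### 3.2. An exact penalization property

**Lemma 3.3.** *Let $g$ be a quadratic polynomial in $s$ in which every product $s_ks_l$, $k\neq l$, has a nonpositive coefficient. Then $g(s\vee t)+g(s\wedge t)\le g(s)+g(t)$, and $g$ can be minimized over $\mathcal S_\mu$ in $M^{O(1)}$ operations.*

**Proof.** The inequality holds for each monomial. For the second assertion we follow [9]. Let $\xi_{kj}\in\{0,1\}$ indicate that $s_k\ge j$. Then $s_k=\sum_j\xi_{kj}$ and $s_k^2=\sum_j(2j-1)\xi_{kj}$, so $g$ becomes a quadratic function of $\xi$ with nonpositive quadratic coefficients. Up to a constant, such a function is a cut capacity [15]. The set $\mathcal S_\mu$ is described by fixing some variables and by the inequalities
$$\xi_{k,j+1}\le\xi_{kj},\qquad \xi_{k-1,j}\le\xi_{kj},\qquad \xi_{k,j+1}\le\xi_{k-1,j}.$$
These constraints are represented by arcs of infinite capacity. □

The lower bound in (2) leaves room to add a convex penalty to $f$ without leaving this class. A *$\kappa$-partition* is a partition $\Pi$ of $\{1,\dots,M\}$ into intervals such that $w_{kl}\ge\kappa$ whenever $k\ne l$ lie in the same interval. We write $\Pi s=(\sum_{k\in I}s_k)_{I\in\Pi}$. For an integer vector $m$, consider
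$$(\mathcal P_{\Pi,m})\qquad\min\Big\{g(s):=f(s)+\frac\kappa2\|\Pi s-m\|^2\ \Big|\ s\in\mathcal S_\mu\Big\}.$$
The coefficient of $s_ks_l$ is $\kappa-w_{kl}$ within an interval and $-w_{kl}$ otherwise. Thus Lemma 3.3 applies.

**Proposition 3.4.** *Let $\kappa>0$, let $\Pi$ be a $\kappa$-partition with at most $n$ intervals, and let $t$ solve $(\mathcal P_{\Pi,m})$. Every $\Lambda$-quasi-minimizer $s$ with $\Pi s=m$ satisfies*
$$\|s-t\|_1\le4\Lambda n/\kappa .$$
*If $\kappa>2\Lambda$, then $s=t$.*

**Proof.** Since $g(s\wedge t)\ge g(t)$, Lemma 3.3 gives $g(s\vee t)\le g(s)=f(s)$. Let $d=(s\vee t)-s\ge0$. By (6),
$$\frac\kappa2\|\Pi d\|^2\le f(s)-f(s\vee t)\le\Lambda\|d\|_1=\Lambda\|\Pi d\|_1 .$$
The Cauchy–Schwarz inequality yields $\|d\|_1\le2\Lambda n/\kappa$. As $\Pi d$ is an integer vector, we also have $\|\Pi d\|^2\ge\|\Pi d\|_1$, so $d=0$ when $\kappa>2\Lambda$. The same argument applies to $s-(s\wedge t)$. □

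### 3.3. Proof of Theorem 3.2

We first need partitions with few intervals. The last term of the next bound is due to the weak interactions near the axis.

**Lemma 3.5.** *Let $\kappa>0$ and $T=c_0/\kappa$. One can compute in $O(M)$ operations a $\kappa$-partition with at most*
$$n(T)=2+4\sqrt{M/T}+2\log\Big(1+\frac{\log M}{\theta(T)}\Big)$$
*intervals, where $\theta(T)=\max\{1,\log(T/M)\}$.*

**Proof.** Let $k_0=1$, and let $k_{j+1}$ be the least integer greater than $k_j$ such that
$$k_{j+1}(k_{j+1}-k_j)^2>Tk_j^2 .$$
By (2), the intervals $[k_j,k_{j+1})$, truncated at $M$, form a $\kappa$-partition. We count the indices $j$ with $k_j\le M$.

Suppose that $k_j\ge T/2$. If $k_{j+1}\le2k_j$, then
$$\sqrt{k_{j+1}}-\sqrt{k_j}\ge\frac{k_{j+1}-k_j}{2\sqrt{k_{j+1}}}\ge\frac{\sqrt T\,k_j}{2k_{j+1}}\ge\frac{\sqrt T}4 .$$
Otherwise the same difference is at least $(\sqrt2-1)\sqrt{T/2}\ge\sqrt T/4$. So there are at most $1+4\sqrt{M/T}$ indices of this kind.

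Suppose that $k_j<T/2$. The inequality $k_{i+1}^3>Tk_i^2$ holds for every $i$, whence
$$\theta(T)\le\log(T/k_j)\le(2/3)^j\log T\le(2/3)^j(\theta(T)+\log M).$$
Therefore $j\le2\log(1+\log M/\theta(T))$. □

Trying all vectors $m$ for a single partition would cost logarithmic factors in the exponent. We avoid them by working at several scales.

Increasing $\Lambda$ if necessary, assume that $K:=\sqrt{6\Lambda M/c_0}\ge1$. Set
$$\rho_j=2^{2^j},\qquad\kappa_j=6\Lambda/\rho_j,\qquad T_j=c_0/\kappa_j=\rho_jM/K^2,\qquad n_j=\lfloor n(T_j)\rfloor .$$
The sequence $(n_j)$ is nonincreasing. Let $\Pi_j$ be the $\kappa_j$-partition of Lemma 3.5. Let $J$ be the least index with $\rho_J\ge M^2$, so that $J\ge1$ and $2^J\le4\log M$.

We build lists $\mathcal C_J,\dots,\mathcal C_0$. The list $\mathcal C_J$ consists of one arbitrary element of $\mathcal S_\mu$. Given $\mathcal C_{j+1}$, take every $t\in\mathcal C_{j+1}$ and every integer vector $m$ with
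$$\|m-\Pi_jt\|_1\le\rho_j^2n_j, \tag{7}$$
and put one solution of $(\mathcal P_{\Pi_j,m})$ in $\mathcal C_j$.

Let $s$ be a $\Lambda$-quasi-minimizer. We claim that some $t\in\mathcal C_j$ satisfies $\|s-t\|_1\le\rho_jn_j$. This is true for $j=J$, because $\mathcal S_\mu$ has $\ell^1$ diameter at most $M^2$. If it is true for $j+1$, then $m=\Pi_js$ satisfies (7). Indeed, $\Pi_j$ does not increase the $\ell^1$ norm, and $\rho_{j+1}n_{j+1}\le\rho_j^2n_j$. Proposition 3.4 then gives the claim for $j$. At the last step $\kappa_0=3\Lambda$, so the same proposition gives $s\in\mathcal C_0$.

It remains to count. An $\ell^1$ ball of integer radius $R$ in $\mathbb Z^n$ has at most $2^n\binom{R+n}n\le(2e(1+R/n))^n$ points. For each $t$, condition (7) therefore allows at most $\rho_j^{5n_j}$ vectors. The logarithm of the number of problems solved at any level is thus at most
$$5\sum_{j<J}2^jn_j\le C\sum_{j<J}2^j\Big(1+\frac K{\sqrt{\rho_j}}+\sqrt{\frac{\log M}{\theta(T_j)}}\Big).$$
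The first two terms contribute $O(\log M+K)$. For the third, note that $\theta(T_j)=\max\{1,2^j-2\log K\}$.

- If $2^j\ge4\log K$, then $\theta(T_j)\ge2^{j-1}$. These indices contribute at most $C2^{J/2}\sqrt{\log M}\le C\log M$.
- The other indices contribute at most $C\log K\sqrt{\log M}\le C(K+\log M)$.

So we solve at most $2^{CK}M^C$ problems, each by Lemma 3.3. □

**Remark 3.6.** For rational input, Theorem 3.1 gives an image with $F(u)\le\min F+\varepsilon$ on a Turing machine, in time $2^{C\omega}$ times a polynomial in the input size and $\log(1/\varepsilon)$. It suffices to round the coefficients of each $f$ downwards, which only increases the $w_{kl}$, and to round the value $\sqrt2$ in $\Phi$. The algorithm solves the rounded problem exactly.

## 4. A matching lower bound

### 4.1. A reduction from independent sets

**Theorem 4.1.** *There are a constant $c_*>0$ and a polynomial time algorithm with the following property. It receives $M$ in unary, a rational $\lambda>0$, and a graph of maximum degree at most three with $n\le c_*\omega$ vertices. It returns rational data for $(\mathcal P)$ such that a maximum independent set can be read from any binary image $u$ with $F(u)\le\min F+M^{-3}$.*

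ETH states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. It implies that, for some $\delta_0>0$, a maximum independent set in a graph of degree at most three with $n$ vertices cannot be found in time $O(2^{\delta_0n})$ [8, 10].

**Corollary 4.2.** *Assume ETH. There is $\delta>0$ with the following property. Let $\lambda(M)>0$ be rational and computable in time $M^{O(1)}$. Suppose that $\omega(M)/\log M\to\infty$ and that $\omega(M+1)\le2\omega(M)$ for large $M$. Then no algorithm solves $(\mathcal P)$ with $\lambda=\lambda(M)$, within $M^{-3}$, in time $2^{\delta\omega}$ times a polynomial in the input size.*

**Proof.** Given a graph with $n$ vertices, $n$ large, take the least $M$ with $c_*\omega(M)\ge n$. Then $\omega(M)\le2n/c_*$ and $\log M=o(n)$. By Theorem 4.1, such an algorithm would find a maximum independent set in time $2^{2\delta n/c_*+o(n)}$. It suffices to take $\delta<c_*\delta_0/2$. □

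This covers every fixed rational $\lambda>0$. It also covers $\lambda\sim(\log M)^\alpha/M$ with $\alpha>2$, whereas Theorem 3.1 gives polynomial time for $\alpha\le2$.

### 4.2. Proof of Theorem 4.1

Each vertex will be represented by a pair of free pixels in each line. The total variation will carry one bit of information along these pairs. The matrix $A$ couples all the vertices, and we shall vary the orientation of the pairs so that only the couplings along edges survive.

Let $(V,E)$ be the graph. Colour the vertices greedily with colours $j=0,\dots,3$, and identify those of colour $j$ with distinct integers in $[2jn,(2j+1)n)$. Then $V\subset[0,7n)$, and $|p-q|\ge n$ for every edge $pq$. Split $E$ greedily into five matchings. Let $L$ be the power of two with $4n\le L<8n$.

As in [12], we use rows of a Hadamard matrix. Here their partial correlations must also be controlled.

**Lemma 4.3.** *One can compute signs $\epsilon_p(t)$, for $p\in V$ and $0\le t<5L$, and numbers $\Gamma_{pq}=\Gamma_{qp}\ge1$, such that for $p\neq q$ and $0\le T\le 5L$,*
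$$\sum_{t<5L}\epsilon_p(t)\epsilon_q(t)=-L\,\mathbf 1_{pq\in E},\qquad\Big|\sum_{t<T}\epsilon_p(t)\epsilon_q(t)\Big|\le\Gamma_{pq},$$
*and $\sum_{q\ne p}\Gamma_{pq}(p-q)^{-2}\le C$ for every $p$.*

**Proof.** It suffices to treat one matching with $L$ values of $t$, and to concatenate the five results. We choose labels $\ell_p\in\{0,\dots,L-1\}$ such that two vertices have the same label exactly when they are matched, and
$$g_{pq}:=\gcd(\ell_p-\ell_q,L)\le32|p-q|^{3/2}\qquad(p\ne q). \tag{8}$$
For matched vertices, (8) holds because $L<8n\le8|p-q|$. We label one matched pair or one unmatched vertex at a time. At most $n$ labels are already used. For a new vertex $p$ and an old vertex $q$, condition (8) excludes at most $L/(32|p-q|^{3/2})$ labels. Altogether at most
$$n+\frac{4L}{32}\sum_{m\ge1}m^{-3/2}<L$$
labels are excluded, so a choice is always possible.

For $0\le t<L$, put $\epsilon_p(t)=(-1)^{\langle\ell_p,t\rangle}$, where the bracket is the scalar product of the binary expansions. Then reverse the sequence's sign at one end of each edge of the matching. For matched vertices, $\epsilon_p\epsilon_q=-1$. For other pairs, $\epsilon_p\epsilon_q$ changes sign with the binary digit of $t$ of weight $g_{pq}$. It therefore has sum zero on each aligned block of length $2g_{pq}$. In both cases the partial sums are bounded by $g_{pq}$ in absolute value.

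Finally, fix $p$ and a power of two $g\le L$. By (8), the vertices whose label is congruent to $\ell_p$ modulo $g$ are at mutual distance at least $(g/32)^{2/3}$. So the vertices with $g_{pq}=g$ contribute at most $Cg^{-1/3}$ to $\sum_qg_{pq}(p-q)^{-2}$. The sum over the powers of two converges. □

**The free pixels.** Let $D=\lfloor M/(16n)\rfloor$. By taking $c_*$ small, we may assume $D\ge D_0$, where $D_0\ge80$ is an absolute constant to be chosen. Set
$$i_p=\lfloor M/2\rfloor+pD,\qquad I_p=\{k\in\mathbb Z:|k-i_p|\le D/4\}.$$
The cells $I_p$ are disjoint and lie in $[M/4,M-1]$. In this range, (2) gives $w_{kl}\asymp M/(k-l)^2$. In particular,
$$w_{kl}\asymp\frac M{D^2(p-q)^2}\qquad(k\in I_p,\ l\in I_q,\ p\ne q). \tag{9}$$
With $(\mathbf e_i)$ the canonical basis, define vectors $e_p^j$, for $j\in\mathbb Z/6\mathbb Z$, by
$$e_p^0=\mathbf e_{i_p}-\mathbf e_{i_p+2},\quad e_p^1=\mathbf e_{i_p}-\mathbf e_{i_p+4},\quad e_p^2=\mathbf e_{i_p+2}-\mathbf e_{i_p+4},\quad e_p^{j+3}=-e_p^j .$$
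They satisfy $e_p^j+e_p^{j+2}+e_p^{j+4}=0$. The supports of $e_p^j$ and $e_p^{j+1}$ have exactly one common index, and the two vectors agree there.

We use the lines $1\le z\le45L$, noting that $45L\le2M$. Put $\epsilon_p(5L)=\epsilon_p(0)$. For $0\le t<5L$ and $1\le r\le9$, set
$$d_p^{9t+r}=\epsilon_p(t)\,e_p^{4t+j_r},\qquad(j_1,\dots,j_9)=\begin{cases}(0,1,2,1,2,3,2,3,4)&\text{if }\epsilon_p(t+1)=\epsilon_p(t),\\(0,1,2,3,4,5,6,7,8)&\text{otherwise.}\end{cases}$$
The next group of nine lines starts with $\epsilon_p(t)e_p^{4t+4}$ in the first case and with $\epsilon_p(t)e_p^{4t+7}$ in the second. So the superscript always moves by $0$ or $\pm1$, and
$$d_p^z\text{ and }d_p^{z+1}\text{ have intersecting supports and agree on the intersection.} \tag{10}$$
Let $\Omega$ be the set of pixels $(i,z)$ such that $i$ is in the support of some $d_p^z$. Put $J_{pq}(z)=(Ad_p^z,Ad_q^z)$.

**Lemma 4.4.** *For $p\neq q$, there is $G_{pq}=G_{qp}\asymp M/(D^2(p-q)^2)$ such that*
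$$\sum_zJ_{pq}(z)=LG_{pq}\mathbf 1_{pq\in E}.$$
*The sum of $J_{pq}(z)$ over any interval of lines is at most $C\Gamma_{pq}G_{pq}$ in absolute value.*

**Proof.** Let $\Psi(a,b)=\sum_{j=0}^2(Ae_p^{a+j},Ae_q^{b+j})$. Since $e^{j+3}=-e^j$, we have $\Psi(a+1,b+1)=\Psi(a,b)$. We may therefore write $\Psi(a-b)$, and then $\Psi(0)+\Psi(2)+\Psi(4)=0$.

For $j=0,1,2$, the vector $Ae_p^j$ is the sum of two or four vectors $b_k$ with $k\in I_p$. By (9), $G_{pq}:=-3\Psi(0)$ has the stated order, and $|J_{pq}(z)|\le CG_{pq}$.

Let $\pi_t=\epsilon_p(t)\epsilon_q(t)$, and split the lines $9t+1,\dots,9t+9$ into three triples. If $p$ and $q$ use the same word $(j_r)$, these lines contribute $3\pi_t\Psi(0)$, and $\pi_{t+1}=\pi_t$. Otherwise they contribute $\pi_t(\Psi(0)+\Psi(2)+\Psi(4))=0$, and $\pi_{t+1}=-\pi_t$. In both cases the contribution is $-G_{pq}(\pi_t+\pi_{t+1})/2$. Both assertions now follow from Lemma 4.3. □

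**An auxiliary energy.** Consider $v\in\{-1,1\}^\Omega$, extended by zero. We call $(p,z)$ *balanced* if $v^z$ equals $\pm d_p^z$ on the support of $d_p^z$, that is, if its two entries there are opposite.

**Lemma 4.5.** *Let $D_0$ be large enough. Suppose that the line $v^z$ has $r$ unbalanced pairs. Reversing one entry in each of them decreases $\|Av^z\|^2$ by at least $cMr$.*

**Proof.** Let $s$ and $s'$ be the partial sums before and after the change. We compare the terms of (1), whose weights are nonnegative. If a pair occupies the positions $i<i'$, call the indices $i\le k<i'$ *inner*. All remaining indices in $\{0,\dots,M\}$ are *outer*.

The number $s_k$ is odd at inner indices and even at outer ones. The number $s_k'$ is zero at outer indices, and equals a constant $\pm1$ on the inner indices of each cell. Hence $|s'_k-s'_l|\le|s_k-s_l|$, unless $k$ and $l$ are inner indices of different cells $I_p$, $I_q$. For given $p,q$ there are at most 16 such terms. By (9), their total increase is at most $CM/(D^2(p-q)^2)$.

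The outer indices of a cell form two intervals of at least $D/5$ elements, and $s$ is constant on each. There are two cases.

- The four constants for $I_p$ and $I_q$ coincide. Then both pairs are balanced, $s-s'$ is constant on $I_p\cup I_q$, and there is no increase.
- Some interval of $I_p$ and some interval of $I_q$ carry different constants. Then the terms joining these intervals decrease by at least $cM/(p-q)^2$ in total. This exceeds the increase when $D_0$ is large.

Finally, an unbalanced pair at $i<i'$ has $|s_{i-1}-s_{i'}|=2$. The corresponding term has not been used above, and it decreases by $4w_{i-1,i'}\ge cM$. □

Let $B(v)$ be the number of pairs $(i,z),(i,z+1)\in\Omega$ on which $v$ takes opposite values. Set $\eta=M^{-2}$ and $h_p=2L\sum_{q:\,pq\in E}G_{pq}-\eta$. Since edges have length at least $n$, we have $|h_p|\le CM/D^2$. Define
$$\mathcal E_\nu(v)=\sum_z\|Av^z\|^2+\nu B(v)+\frac12\sum_ph_p\,(v^1,d_p^1).$$
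We call $v$ *rigid* if $v^z=\sum_p\tau_pd_p^z$ for all $z\le45L$, with signs $\tau_p$ independent of $z$.

**Lemma 4.6.** *There are absolute constants $C_2$ and $D_0$ with the following property. If $D\ge D_0$ and $\nu\ge C_2M/D^2$, then every $v$ with $\mathcal E_\nu(v)<\min\mathcal E_\nu+2\eta$ is rigid, and $\{p:\tau_p=1\}$ is a maximum independent set.*

**Proof.** Suppose first that all pairs are balanced, so that $v^z=\sum_p\tau_{p,z}d_p^z$. Let $W_p$ be the number of sign changes of $z\mapsto\tau_{p,z}$, and let $W=\sum_pW_p$. By (10), $B(v)\ge W$, and $B$ vanishes on rigid configurations. Moreover,
$$\sum_z\|Av^z\|^2=\text{const}+2\sum_{p<q}\sum_zJ_{pq}(z)\tau_{p,z}\tau_{q,z}.$$
Replace every $\tau_{p,z}$ by $\tau_{p,1}$. The sequence $\tau_{p,z}\tau_{q,z}$ has at most $W_p+W_q$ jumps. By summation by parts and Lemmas 4.3 and 4.4, the displayed quantity changes by at most
$$C\sum_{p<q}(W_p+W_q)\Gamma_{pq}G_{pq}\le C_1WM/D^2,$$
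where $C_1$ does not depend on $D_0$. The last term of $\mathcal E_\nu$ is unchanged. Take $C_2=C_1+1$ and $\nu_0=C_2M/D^2$. Then the replacement decreases $\mathcal E_{\nu_0}$ by at least $WM/D^2$.

If $v$ has $r\ge1$ unbalanced pairs, first apply Lemma 4.5 in every line. Each reversal changes $B$ by at most 2 and the last term by at most $CM/D^2$. So $\mathcal E_{\nu_0}$ decreases by at least
$$r\big(cM-(2C_2+C)M/D^2\big)\ge M/D^2$$
when $D_0$ is large.

Thus every non-rigid configuration has energy at least $M/D^2\ge2\eta$ above some rigid one. This remains true for $\nu\ge\nu_0$, because $B\geq 0$ vanishes on rigid configurations.

For rigid $v$, put $x_p=(1+\tau_p)/2$. Lemma 4.4 and the choice of $h_p$ give
$$\mathcal E_\nu(v)=\text{const}+8L\sum_{pq\in E}G_{pq}x_px_q-2\eta\sum_px_p .$$
Since $D|p-q|\le M$, we have $G_{pq}\ge c/M\ge\eta$ when $D_0$, and hence $M$, is large. If both ends of an edge are selected, removing one gains at least $2\eta$. An independent set that is not maximum also lies at least $2\eta$ above the minimum. □

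We can now complete the proof of Theorem 4.1. Let $u$ be a binary image supported in $\Omega$, and let $v=2u-\mathbf 1_\Omega$. The columns that meet $\Omega$ are pairwise nonadjacent and are not the last column. So the only terms of $\Phi$ that are not linear in $u$ have the form
$$\sqrt{x^2+(x'-x)^2}=\sqrt2\,x+x'-\sqrt2\,xx',\qquad x=u_{i,z},\quad x'=u_{i,z+1}.$$
Since $2xx'=x+x'-|x-x'|$, the function $\Phi(u)-B(v)/\sqrt2$ is affine. Hence $8F(u)-\mathcal E_\nu(v)$ is affine for $\nu=4\sqrt2\,\lambda$.

Up to a constant, the data enter $F$ only through $-\sum_z(A^{\mathsf T}y^z,u^z)$, and $A$ is invertible. We choose the entries $(A^{\mathsf T}y^z)_i$ on $\Omega$ so that $8F-\mathcal E_\nu$ is constant. Outside $\Omega$ we set them equal to $-4\lambda-1$. As $A$ has nonnegative entries, switching off a pixel outside $\Omega$ in any binary image then decreases $F$ by at least 1.

We have $D\ge M/(32n)$ and $n^2\le c_*^2\lambda M$, so $\nu\ge C_2M/D^2$ if $c_*$ is small. By Lemma 4.6, every binary image with $F(u)<\min F+\eta/4$ displays a maximum independent set in its first line.

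Finally, $\|A^{-1}\|\le C$ by (3). We can therefore compute in polynomial time rational data that change $F$, up to a constant, by at most $\eta/32$. Since $M^{-3}+\eta/16<\eta/4$, the theorem follows. □

**Remark 4.7.** Take $E=\emptyset$, $h_p=0$ and $n=\lfloor c_*\omega\rfloor\geq1$, and do not round the data. All $2^n$ rigid configurations are then solutions, and their first lines are distinct. So the exponential factor in the size of the lists used for Theorem 3.1 is optimal, up to the constant in the exponent, without any complexity assumption.

## 5. Data with Gaussian noise

The data of Section 4 are far from those of an experiment. For the noise model of [3], without blur, a simpler search is enough. It takes polynomial time when $\lambda$ and the noise level are fixed.

**Theorem 5.1.** *Let $y^z=Au_*^z+\zeta^z$, where $u_*$ is an unknown binary image. Assume that the entries of $\zeta$ are independent centred Gaussian variables of known variance $\sigma^2>0$. There is an algorithm that uses $2^{C(\lambda+\sigma^2)}M^C$ operations and returns a solution to $(\mathcal P)$ with probability at least $1-1/M$.*

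**Proof.** For $v\in\{-1,0,1\}^M$, put $N(v)=\sum_kk|v_k|$. Then $\|v\|_1\le\sqrt{2N(v)}$, and $\|Av\|^2\ge c_0N(v)$ by (3). For $t>0$, the Gaussian tail bound gives
$$\mathbb P\Big((\zeta^z,Av)>\tfrac14\|Av\|^2+t\Big)\le\exp\Big(-\frac{c_0N(v)}{32\sigma^2}-\frac t{4\sigma^2}\Big).$$
Moreover,
$$\sum_ve^{-c_0N(v)/(32\sigma^2)}=\prod_{k=1}^M\big(1+2e^{-c_0k/(32\sigma^2)}\big)\le e^{64\sigma^2/c_0}.$$
Take $t=4\sigma^2(64\sigma^2/c_0+\ln(2M^2))$. With probability at least $1-1/M$, none of these events occurs, for any $v$ or $z$. We assume this from now on.

Compute a binary minimizer $\hat x^z$ of $\|Ax-y^z\|$ by applying Lemma 3.3 for each $\mu$. Let $x$ be either $\hat x^z$ or the line $u^z$ of a solution to $(\mathcal P)$, and let $v=x-u_*^z$. In both cases, comparison with $u_*^z$ gives
$$\tfrac12\|Av\|^2\le(\zeta^z,Av)+4\lambda\|v\|_1\le\tfrac14\|Av\|^2+t+4\lambda\sqrt{2N(v)} .$$
Hence $N(v)\le C(t+\lambda^2)$, and so
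$$N(u^z-\hat x^z)\le R:=C(\lambda^2+\sigma^4+\sigma^2\log M).$$

With $\alpha=R^{-1/2}$, the number of sets of positive integers with sum at most $R$ is bounded by
$$e^{\alpha R}\prod_{k\ge1}(1+e^{-\alpha k})\le e^{\alpha R+1/\alpha}=e^{2\sqrt R}\le2^{C(\lambda+\sigma^2)}M^C .$$
We list the lines that differ from $\hat x^z$ on such a set, and conclude by dynamic programming as in Theorem 3.1. □
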